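\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{A short proof of global convergence for a proximal nonlinear conjugate gradient method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hamana and Narushima recently extended the three-term Hestenes--Stiefel method to the sum of a smooth function and a nonsmooth convex function. Their global convergence theorem rests on seven lemmas. We derive it from one short lemma, for the same algorithm and the full range of parameters. The search direction is written as a skew-symmetric perturbation of the negative forward-backward residual. Lipschitz continuity of the residual then both bounds the perturbation and identifies the accumulation points. We also show by an example that the extension to weakly convex nonsmooth terms fails for the algorithm as it was stated. That extension and its convergence rates hold once the line search is given a positive threshold.
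\end{abstract}

\section{Introduction}\label{sec:1}
This paper concerns the problem
\begin{equation}\label{problem}
\min_{x\in\mathbb{R}^n}\quad f(x):=g(x)+h(x).
\end{equation}
Here $g:\mathbb{R}^n\to\mathbb{R}$ is smooth and possibly nonconvex. The function $h:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ is proper, lower semicontinuous and, except in Section~\ref{sec:4}, convex. Regression with an $\ell_1$ penalty is a familiar instance.

The basic algorithm for \eqref{problem} is the proximal gradient method~\cite{Beck}. When $h=0$, nonlinear conjugate gradient methods are a popular alternative to gradient descent. Among them, the three-term Hestenes--Stiefel (HS) method of Zhang et al.~\cite{ZZL} produces descent directions under any line search. Hamana and Narushima~\cite{HN} carried this method over to \eqref{problem} by putting the forward-backward residual in place of the gradient. Other combinations of proximal steps and conjugate directions appear in~\cite{CY,YAG}.

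The main theorem of Hamana and Narushima \cite[Theorem~1]{HN} states that the residuals tend to zero and that accumulation points are stationary. Theirs is the only proof of this theorem that we know. It estimates the residual difference, the direction and the step size in turn, sums the decreases of $f$, and passes to the limit in a subdifferential inclusion. We keep their strategy of sufficient decrease and shorten the route. Our contributions are the following.
\begin{itemize}
\item We prove \cite[Theorem~1]{HN} from one lemma about a single iteration. The only results quoted are the descent lemma and the basic properties of the proximal mapping. The proof uses no summation, no closedness of the graph of $\partial h$, and no boundedness of the iterates.
\item We give a one-dimensional counterexample to the weakly convex extension \cite[Theorems~2--4]{HN} as stated, and prove its conclusions after a small change to the line search.
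\end{itemize}

The individual devices have precedents. Matrix forms of three-term directions are used in smooth optimization; see, for example, Andrei~\cite{Andrei}. Bounding an Armijo step through the convexity of $h$ is a standard argument, found in Tseng and Yun~\cite{TY} and in~\cite{HN}. Lipschitz continuity of the residual is used in~\cite{HN} to control the direction, and in \cite[Theorem~10.15]{Beck} to identify limit points of the proximal gradient method.

Section~\ref{sec:2} collects the background. Section~\ref{sec:3} states the algorithm and proves the main theorem. Section~\ref{sec:4} treats weakly convex $h$ and convergence rates, and Section~\ref{sec:5} contains final comments.

\section{Notations and preliminaries}\label{sec:2}
\subsection{Notations and definitions}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\partial h$ for the convex subdifferential. A point $x$ is \emph{stationary} for \eqref{problem} if $0\in\nabla g(x)+\partial h(x)$. For $\mu>0$, let
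\[
\prox_{\mu h}(v)=\argmin_{u\in\mathbb{R}^n}\Big\{h(u)+\frac1{2\mu}\|u-v\|^2\Big\}.
\]
The following facts are in \cite[Theorems~6.3, 6.39 and 6.42]{Beck}.
\begin{proposition}\label{prop:prox}
If $h$ is proper, lower semicontinuous and convex, then $\prox_{\mu h}$ is single-valued and $1$-Lipschitz on $\mathbb{R}^n$, and $p=\prox_{\mu h}(v)$ satisfies $(v-p)/\mu\in\partial h(p)$.
\end{proposition}

\subsection{Proximal gradient step}
The hypothesis on $g$ is the same as in~\cite{HN}.
\begin{assumption}\label{ass}
The gradient $\nabla g$ exists and is $L$-Lipschitz on $\mathbb{R}^n$ for some $L>0$.
\end{assumption}
\noindent It implies the descent lemma \cite[Lemma~5.7]{Beck}:
\begin{equation}\label{descent}
g(x+p)\le g(x)+\nabla g(x)^\top p+\frac L2\|p\|^2\qquad(x,p\in\mathbb{R}^n).
\end{equation}
The proximal gradient point and the \emph{forward-backward residual} at $x$ are
\[
x^+=\prox_{\mu h}(x-\mu\nabla g(x)),\qquad \eta_\mu(x)=(x-x^+)/\mu .
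\]
For fixed $\mu$, the map $\eta_\mu$ is Lipschitz, being built from Lipschitz maps by composition and linear combination. Proposition~\ref{prop:prox} also gives
\begin{equation}\label{inclusion}
\eta_\mu(x)-\nabla g(x)\in\partial h(x^+).
\end{equation}
In particular, if $\eta_\mu(x)=0$, then $x^+=x$ and $x$ is stationary.

\section{The algorithm and its global convergence}\label{sec:3}
\subsection{Proximal nonlinear conjugate gradient method}
We recall Algorithm~3 of~\cite{HN}. At iteration $k$, let $x_k^+$ and $\eta_k$ be the proximal gradient point and the residual at $x_k$, for a parameter $\mu_k$ such that
\begin{equation}\label{mu}
g(x_k^+)\le g(x_k)+\nabla g(x_k)^\top(x_k^+-x_k)+\frac1{2\mu_k}\|x_k^+-x_k\|^2 .
\end{equation}
For $k\ge1$, put $s_{k-1}=x_k-x_{k-1}$, $y_{k-1}=\eta_k-\eta_{k-1}$ and $z_{k-1}=y_{k-1}+\nu_ks_{k-1}$. In this correction, which is of the type introduced by Li and Fukushima~\cite{LF}, $\nu_k\ge0$ is any number with
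\begin{equation}\label{z}
s_{k-1}^\top z_{k-1}\ge\bar\nu\|s_{k-1}\|^2 .
\end{equation}
The directions are $d_0=-\eta_0$ and
\begin{equation}\label{direction}
d_k=-\eta_k+\frac{(\eta_k^\top y_{k-1})\,d_{k-1}-(\eta_k^\top d_{k-1})\,y_{k-1}}{d_{k-1}^\top z_{k-1}}\qquad(k\ge1).
\end{equation}
With $\ell_k(p)=\nabla g(x_k)^\top p+h(x_k+p)-h(x_k)$, the two tests for a step size $\alpha$ are
\begin{align}
\ell_k(\alpha d_k)&\le-\alpha T\|\eta_k\|^2,\label{test}\\
f(x_k+\alpha d_k)-f(x_k)&\le\alpha\delta\,\eta_k^\top d_k.\label{armijo}
\end{align}

\begin{algo}[Hamana and Narushima]\label{alg:1}\leavevmode
\begin{description}
\item[Step 0:] Choose $x_0\in\dom f$, $\mu_{-1},\bar\nu>0$, $\kappa,\delta,\theta,\bar t,\tau\in(0,1)$ and $T>\delta$. Put $k=0$.
\item[Step 1:] Take as $\mu_k$ the first of $\mu_{k-1},\kappa\mu_{k-1},\kappa^2\mu_{k-1},\dots$ that passes \eqref{mu}.
\item[Step 2:] Stop if $\eta_k=0$.
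\item[Step 3:] Form $d_k$ as above.
\item[Step 4:] Among the numbers $1,\theta,\theta^2,\dots$ that exceed $\bar t$, let $t$ be the first that passes \eqref{test}. Perform Step~4.1 if there is one, and Step~4.2 if there is none.
\item[\quad Step 4.1:] Take as $\alpha_k$ the first of $t,\tau t,\tau^2t,\dots$ that passes \eqref{armijo}, and put $x_{k+1}=x_k+\alpha_kd_k$.
\item[\quad Step 4.2:] Overwrite $d_k$ by $-\eta_k$, and put $x_{k+1}=x_k^+=x_k+\mu_kd_k$.
\item[Step 5:] Increase $k$ by one and go to Step~1.
\end{description}
\end{algo}

By \eqref{descent}, Step~1 never rejects a value $\mu_k\le1/L$. It therefore makes only finitely many reductions in the whole run, and $\mu_k$ decreases to a final value $\mu>0$ after finitely many iterations. If the algorithm stops, it does so at a stationary point, so we consider runs in which it does not stop.

\subsection{Global convergence}
The following lemma concerns one iteration and an arbitrary skew-symmetric matrix.

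\begin{lemma}\label{lem}
Let Assumption~\ref{ass} hold and let $x_k\in\dom f$. Suppose that Step~3 returns $d_k=-(I+S_k)\eta_k$ with $S_k^\top=-S_k$. Then $x_{k+1}$ is well defined, and
\begin{equation}\label{decrease}
f(x_k)-f(x_{k+1})\ge c_k\|\eta_k\|^2,\qquad
c_k=\min\Big\{\frac{\mu_k}2,\ \delta\bar t,\ \frac{2\delta\tau(T-\delta)}{L\|I+S_k\|^2}\Big\}.
\end{equation}
\end{lemma}
\begin{proof}
Consider Step~4.2. The subgradient inequality for \eqref{inclusion}, evaluated at $x_k$, reads $\ell_k(x_k^+-x_k)\le-\mu_k\|\eta_k\|^2$. Adding \eqref{mu} gives
\begin{equation}\label{pg}
f(x_k)-f(x_k^+)\ge\frac{\mu_k}2\|\eta_k\|^2=\frac1{2\mu_k}\|x_k^+-x_k\|^2 .
\end{equation}

Consider Step~4.1. Inequality \eqref{test} holds at $\alpha=0$ and at $\alpha=t$, hence on $[0,t]$, because $\ell_k$ is convex. Adding \eqref{descent} gives
\[
f(x_k+\alpha d_k)-f(x_k)\le-\alpha\Big(T-\frac{\alpha L}{2}\|I+S_k\|^2\Big)\|\eta_k\|^2\qquad(0\le\alpha\le t).
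\]
By skew-symmetry, the right-hand side of \eqref{armijo} is $-\alpha\delta\|\eta_k\|^2$. So only trials larger than $b=2(T-\delta)/(L\|I+S_k\|^2)$ can be rejected. The backtracking thus ends with $\alpha_k=t>\bar t$ or with $\alpha_k>\tau b$, and \eqref{armijo} yields \eqref{decrease}.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let $f$ be bounded below. Then Algorithm~\ref{alg:1} is well defined, $\lim_{k\to\infty}\|\eta_k\|=0$, and every accumulation point of $\{x_k\}$ is stationary for \eqref{problem}.
\end{theorem}
\begin{proof}
Lemma~\ref{lem} applies at $k=0$ with $S_0=0$. If it applies at $k-1$, then $f(x_k)<f(x_{k-1})$, so $s_{k-1}$ is a nonzero vector and a multiple of $d_{k-1}$. By \eqref{z}, the denominator in \eqref{direction} is nonzero. Rescaling $d_{k-1}$ to $s_{k-1}$ does not change \eqref{direction}, which becomes
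\begin{equation}\label{skew}
d_k=-(I+S_k)\eta_k,\qquad S_k=\frac{y_{k-1}s_{k-1}^\top-s_{k-1}y_{k-1}^\top}{s_{k-1}^\top z_{k-1}}=-S_k^\top .
\end{equation}
Hence the lemma applies at every $k$.

By \eqref{z}, $\|S_k\|\le2\|y_{k-1}\|/(\bar\nu\|s_{k-1}\|)$. These numbers are bounded, since $\eta_\mu$ is Lipschitz and $y_{k-1}=\eta_\mu(x_k)-\eta_\mu(x_{k-1})$ for all but finitely many $k$. Thus $c:=\inf_kc_k>0$. As $\{f(x_k)\}$ is decreasing and bounded below,
\begin{equation}\label{final}
c\|\eta_k\|^2\le f(x_k)-f(x_{k+1})\to0 .
\end{equation}
So $\eta_\mu(x_k)\to0$. By continuity, every accumulation point is a zero of $\eta_\mu$, and is therefore stationary.
\end{proof}

\begin{remark}
Formula \eqref{skew} does the work of Lemmas~2--4 of~\cite{HN}, and the second paragraph of the proof of Lemma~\ref{lem} does that of Lemmas~5--7. The hypothesis in \cite[Theorem~1]{HN} that $\{x_k\}$ is bounded is not needed. We also make no reduction to constant $\mu_k$: the inequality in \eqref{final} holds from $k=0$, with a constant $c$ that may depend on the finitely many iterations at which $\mu_k$ changes.
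\end{remark}

We also recover \cite[Corollary~1]{HN}.
\begin{corollary}
In Theorem~\ref{thm:main}, if $f$ is convex, then every accumulation point minimizes $f$. If $f$ is strongly convex, then $\{x_k\}$ converges to the minimizer.
\end{corollary}
\begin{proof}
Stationary points of a convex $f$ are minimizers. If $f$ is strongly convex, the iterates lie in a bounded level set and have only one possible accumulation point.
\end{proof}

\section{Extension to weakly convex $h$}\label{sec:4}
Suppose now that $h$ is \emph{$\rho$-weakly convex}, which means that $\tilde h=h+\frac\rho2\|\cdot\|^2$ is convex. Its Fr\'echet subdifferential is $\hat\partial h(x)=\partial\tilde h(x)-\rho x$, and $\hat\partial f=\nabla g+\hat\partial h$ \cite[8.8 and 8.12]{RW}. A point is called stationary if $0\in\hat\partial f(x)$.

The proximal gradient step reduces to the convex case. For $\mu\in(0,1/\rho)$, put $\tilde g=g-\frac\rho2\|\cdot\|^2$ and $1/\tilde\mu=1/\mu-\rho$. The model
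\[
u\mapsto g(x)+\nabla g(x)^\top(u-x)+\frac1{2\mu}\|u-x\|^2+h(u)
\]
is unchanged when $(g,h,\mu)$ is replaced by $(\tilde g,\tilde h,\tilde\mu)$. Its minimizer is $x^+$, and \eqref{mu} says that $f(x^+)$ does not exceed its minimum. It follows that $\eta_\mu$ is still well defined and Lipschitz, that \eqref{inclusion} holds with $\hat\partial h$, and that \eqref{pg} becomes
\begin{equation}\label{pgweak}
f(x_k)-f(x_k^+)\ge\frac{\mu_k(1-\rho\mu_k)}2\|\eta_k\|^2 .
\end{equation}
The line search does not reduce in this way, because the solutions of \eqref{test} need not form an interval. We consider the following variant, with a threshold $\underline\alpha\ge0$.

\begin{algo}\label{alg:2}
Run Algorithm~\ref{alg:1} with $\mu_{-1}\in(0,1/\rho)$ and with the following Step~4.1. Among the numbers $t,\tau t,\tau^2t,\dots$ that exceed $\underline\alpha$, take as $\alpha_k$ the first that passes both \eqref{test} and \eqref{armijo}, and put $x_{k+1}=x_k+\alpha_kd_k$. If there is none, perform Step~4.2.
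\end{algo}

The choice $\underline\alpha=0$ is Algorithm~4 of~\cite{HN}, for which \cite[Theorem~2]{HN} asserts that $\eta_k\to0$. However, the iterates can approach a kink of $h$ by ever shorter steps. The next result covers the parameter values listed in \cite[Section~5.1]{HN}.

\begin{proposition}\label{prop:example}
Let $\underline\alpha=0$, $\mu_{-1}=1$, $\tau=1/2$ and $0<\delta<T\le1/2$. With $n=1$ and $\varepsilon=\delta/6$, define
\[
g(x)=\frac{x^2}2,\qquad h(x)=T\max\{x-1,0\}-\frac{1-\varepsilon}2x^2,\qquad\rho=1-\varepsilon .
\]
The only stationary point is $0$, but for a suitable $x_0$, Algorithm~\ref{alg:2} gives $x_k=\eta_k\to1$.
\end{proposition}
\begin{proof}
The function $f(x)=\frac\varepsilon2x^2+T\max\{x-1,0\}$ is strongly convex with minimizer $0$. For $\mu=1$, the model above equals $f$, so $x^+=0$ and \eqref{mu} holds. Hence $\mu_k=1$ and $\eta_k=x_k$. Since $n=1$, \eqref{direction} gives $d_k=-x_k$.

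For $x_k>1$ and $\alpha\in(0,1]$, write $r=1-1/x_k$ and
\[
Q(\alpha):=\frac{f(x_k)-f((1-\alpha)x_k)}{\alpha x_k^2}
=\varepsilon\Big(1-\frac\alpha2\Big)+T(1-r)\min\Big\{1,\frac r\alpha\Big\}.
\]
Then \eqref{test} reads $Q(\alpha)+\alpha/2\ge T$, and \eqref{armijo} reads $Q(\alpha)\ge\delta$. As $T\le1/2$, Step~4 selects $t=1$.

Choose an integer $N$ with $\frac43\cdot4^{-N}\le\varepsilon$, and put
\[
a_k=4^{-N-k},\qquad w_k=\prod_{j\ge k}(1-a_j)^{-1},\qquad x_0=w_0 .
\]
If $x_k=w_k$, then $a_k\le r\le\sum_{j\ge k}a_j=\frac43a_k\le\varepsilon$. The trials $\alpha=1,\frac12,\frac14,\dots,a_k$ fall into three cases.
\begin{itemize}
\item If $\alpha>T/3$, then $Q(\alpha)\le\varepsilon+3r\le4\varepsilon<\delta$, so \eqref{armijo} fails.
\item If $2a_k\le\alpha\le T/3$, then $Q(\alpha)+\alpha/2\le\varepsilon+\frac23T+\frac16T<T$, so \eqref{test} fails.
\item If $\alpha=a_k$, then $Q(\alpha)\ge\varepsilon/2+T(1-\varepsilon)\ge T>\delta$, so both hold.
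\end{itemize}
Thus $\alpha_k=a_k$ and $x_{k+1}=(1-a_k)w_k=w_{k+1}$. By induction, $x_k=w_k\to1$.
\end{proof}

In this example $g$ is strongly convex with modulus $1>\rho$, so the rates in \cite[Theorems~3 and~4]{HN} also fail when $\underline\alpha=0$. Any positive threshold, such as $\underline\alpha=\bar t$, restores convergence, and no bound on $S_k$ is then required.

\begin{theorem}\label{thm:weak}
Let Assumption~\ref{ass} hold, let $h$ be $\rho$-weakly convex, and let $f$ be bounded below. If $\underline\alpha>0$, then the conclusions of Theorem~\ref{thm:main} hold for Algorithm~\ref{alg:2}.
\end{theorem}
\begin{proof}
We use the induction in the proof of Theorem~\ref{thm:main}. By \eqref{skew} and \eqref{armijo}, a step accepted in Step~4.1 decreases $f$ by at least $\delta\underline\alpha\|\eta_k\|^2$. Step~4.2 obeys \eqref{pgweak}. Hence \eqref{final} holds with $c=\min\{\delta\underline\alpha,\ \mu(1-\rho\mu_{-1})/2\}$, and the continuity of $\eta_\mu$ finishes the proof as before.
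\end{proof}

The convergence rates follow from \eqref{final} as well.

\begin{theorem}\label{thm:rate}
In the setting of Theorem~\ref{thm:main} or Theorem~\ref{thm:weak}, put
\[
R_k=\sqrt{\frac{f(x_0)-\inf f}{c(k+1)}} .
\]
Then
\[
\min_{0\le i\le k}\|\eta_i\|\le R_k,\qquad
\min_{0\le i\le k}\dist\big(0,\hat\partial f(x_i^+)\big)\le(1+\mu_0L)R_k .
\]
Suppose in addition that $f$ is $\sigma$-strongly convex, as it is with $\sigma=m-\rho$ when $g$ is $m$-strongly convex and $m>\rho$. Then $\{x_k\}$ converges to the minimizer $x^*$, and
\[
\min_{0\le i\le k}\|x_i-x^*\|\le\Big(\mu_0+\frac{1+\mu_0L}{\sigma}\Big)R_k .
\]
\end{theorem}
\begin{proof}
Summing the inequality in \eqref{final} gives the first bound. By \eqref{inclusion}, the vector $\xi_i=\eta_i-\nabla g(x_i)+\nabla g(x_i^+)$ lies in $\hat\partial f(x_i^+)$. It satisfies $\|\xi_i\|\le(1+\mu_0L)\|\eta_i\|$, which gives the second bound. Strong convexity gives $\sigma\|x_i^+-x^*\|^2\le\xi_i^\top(x_i^+-x^*)$. Hence $\|x_i-x^*\|\le\mu_0\|\eta_i\|+\|\xi_i\|/\sigma$, and the remaining claims follow.
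\end{proof}

\section{Concluding remarks}\label{sec:5}
We have obtained the global convergence theorem of Hamana and Narushima from a one-iteration estimate and the Lipschitz continuity of the residual. The HS formula enters only through \eqref{skew}, so the proof covers any directions $d_k=-(I+S_k)\eta_k$ with bounded skew-symmetric matrices $S_k$. Proposition~\ref{prop:example} shows that convexity of $h$ cannot simply be relaxed to weak convexity in the line search. It would be useful to know which restrictions on $T$ and $\rho\mu_{-1}$, if any, make the threshold $\underline\alpha$ unnecessary.

\end{document}
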